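# Exact Equivalences for Subgame Perfection in Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammond et al. introduced subgame perfect equilibria (SPEs) for multi-agent influence diagrams (MAIDs) and showed that they remain subgame perfect in the corresponding extensive form game (EFG). The converse can fail. We determine exactly when the two notions agree, for MAIDs with sufficient recall and positive chance probabilities. Our first graphical criterion is necessary and sufficient for the standard transformation to preserve the set of SPEs. Our second is necessary and sufficient for *some* game tree to preserve it, and a new transformation succeeds whenever it holds. Our third identifies, under perfect recall, the MAIDs whose SPEs are exactly the sequential equilibria. All three can be checked in polynomial time.

## 1 Introduction

MAIDs, due to Koller and Milch [7], describe a game through the dependencies between its variables. Hammond, Fox, Everitt, Abate and Wooldridge [4] equipped them with subgames and equilibrium refinements, and compared these with their counterparts in EFGs. Nash equilibria and trembling hand perfect equilibria correspond in both directions. For SPEs their result has one direction only: an SPE of the diagram is an SPE of the tree.

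This gap matters when a diagram is converted to a tree and passed to a solver, which may then accept a threat that the diagram rejects. Counting subgames does not tell us when this happens, because the additional subgames of a diagram may impose no additional constraint. It is also unclear whether a better transformation would close the gap.

### 1.1 Contribution

We replace the one-way result by exact characterisations. First, we decide when perfection in one family of subgames implies perfection in another (Section 3.2). Second, we give a new transformation to EFGs (Section 3.3 and Appendix A). Third, we prove three necessary and sufficient criteria (Theorem 1). When the second fails, there is a parametrisation for which *no* tree with the same information sets and expected utilities has the right SPEs. Finally, we show how to check the criteria (Section 4). Full proofs are in the appendices.

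### 1.2 Related Work

The closest work is [4] and its journal extension [5], whose SPE correspondence also has one direction. Fox et al. [3] study existence and complexity of equilibria under imperfect recall. We know of no earlier characterisation of when the converse holds.

Pimienta and Litan [14] characterise the extensive forms on which SPEs and sequential equilibria coincide for all payoffs. Theorem 1(c) is an analogue for MAIDs, where there are more subgames and the graph constrains the payoffs. Mailath, Samuelson and Swinkels [11, 12] define information sets and subgames in the normal form and ask when a tree represents them. Theorem 1(b) has a similar motivation, but concerns equality of equilibrium sets.

Our elimination of decisions is the usual dynamic programming for influence diagrams [10, 15]. The resulting regret identity is analogous to the performance difference lemma [6]. Lemma 3 borrows two devices: products of signs along active paths [2], and making a decision report an observation by naming a secret bit and guessing its value [17]. We run these through very weak channels, so that decisions can be treated one at a time.

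## 2 Background

The following example shows the gap.

**Example 1 (Market entry).** *A firm learns its cost $X\in\{1,2\}$, both values being equally likely, and decides whether to enter a market ($D^1$). An incumbent sees only this choice, and fights or accommodates ($D^2$). The payoffs are $(0,2)$ if the firm stays out, $(3-X,1)$ if entry is accommodated, and $(-X,-1)$ if it is fought.*

The usual tree has no proper subgame containing a decision, so "stay out, fight" is an SPE there. In the diagram, the incumbent's utility does not depend on $X$. Its decision forms a subgame, which excludes the threat.

### 2.1 Multi-Agent Influence Diagrams

**Definition 1 ([4, 7]).** A **MAID** $\mathcal G$ is a directed acyclic graph of chance, decision and utility nodes. Each decision and utility node belongs to an agent, and utility nodes have no children. We call chance and decision nodes **variables**. A **multi-agent influence model (MAIM)** $\mathcal M$ on $\mathcal G$ specifies:

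- a finite domain with at least two values for each variable;
- a conditional probability distribution (CPD) for each chance node;
- a real function of its parents for each utility node.

It is **positive** if its CPDs contain no zeros.

Write $\mathrm{Pa}_Z$ for the parents of $Z$ and $\mathrm{Fa}_Z=\mathrm{Pa}_Z\cup\{Z\}$ for its family. An **outcome** assigns values to all variables. A **context** is a decision $D$ together with values for $\mathrm{Pa}_D$. A **profile** $\pi$ gives each decision a rule $\pi_D(D\mid \mathrm{Pa}_D)$. Each agent maximises the expected sum of its utility nodes. A profile is a **Nash equilibrium (NE)** if no agent gains by changing any number of its own rules.

### 2.2 Relevance and Recall

Let $W_D$ be the set of utility descendants of $D$ that belong to its owner. A node $Z$ is **r-reachable** from $D$ if a new parent of $Z$ would be d-connected to $W_D$ given $\mathrm{Fa}_D$ [4]. Let $R_D$ be the set of these nodes.

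If $W_D$ is empty, so is $R_D$. Otherwise let $A$ consist of $W_D$ and its ancestors, and join two nodes of $A$ when they lie in a common family $\mathrm{Fa}_Z$ with $Z\in A$. Let $K_D$ be the set of nodes connected to $W_D$ after $\mathrm{Fa}_D$ is deleted. The moral graph description of d-separation [9] gives
$$R_D=\{Z\in A:\mathrm{Fa}_Z\cap K_D\neq\varnothing\}.$$
In particular:

- **(R1)** Every node after $D$ on a directed path from $D$ to $W_D$ lies in $K_D\subseteq R_D$.
- **(R2)** If $\mathrm{Fa}_Z\subseteq \mathrm{Fa}_D$, then $Z\notin R_D$.

A MAID has **sufficient recall** [13] if each agent's decisions can be ordered $D_1,\dots,D_m$ so that $D_j\notin R_{D_k}$ for $j<k$. It has **perfect recall** if they can be ordered so that $\mathrm{Fa}_{D_j}\subseteq\mathrm{Pa}_{D_k}$ for $j<k$. This implies sufficient recall by (R2).

*Throughout, $\mathcal G$ has sufficient recall.* We fix such orders, using the perfect recall orders when they exist.

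### 2.3 Extensive Form Games

**Definition 2.** A **tree for** a positive MAIM $\mathcal M$ is a finite EFG with positive probabilities on its chance edges such that:

- its information sets are in bijection with the contexts of $\mathcal M$, with the same owners and actions;
- every profile gives every agent the same expected utility in both games.

A subgame of a tree is the subtree at a node, provided that it splits no information set. An SPE is an NE in every subgame.

Given a topological order $\prec$, the standard transformation [4, 7] splits on every variable in turn. Call the resulting tree $\mathcal E_\prec$. A **cut** is an initial segment of the variables, possibly empty, that is contained in $\mathrm{Pa}_D$ for every decision $D$ outside it. The subgames of $\mathcal E_\prec$ start exactly at the assignments to cuts. Let $F_\prec(D)$ be the set of decisions outside the longest cut that omits $D$.

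Under perfect recall, $\pi$ is a **sequential equilibrium (SE)** [8] if it is a limit of fully mixed profiles whose induced beliefs converge, and under the limit beliefs each agent's continuation is optimal at each of its information sets.

## 3 Subgame Perfection in MAIDs and EFGs

We first put subgame conditions into a common form. We then compare them, and apply the comparison to trees.

### 3.1 Subgames

**Definition 3 ([4]).** A **subgame base** is a set of nodes that contains $R_D$ for each of its decisions $D$, and contains every directed path between two of its nodes. A **MAIM subgame** is obtained by fixing the values of the variables outside a base. A profile is an **SPE** of $\mathcal M$ if it is an NE in every MAIM subgame.

We keep all utility nodes in a subgame. This changes no incentives, since an agent's decisions in the base cannot affect its utility nodes outside the base.

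Let $\mathcal B$ be the family of decision sets of bases. Bases are closed under intersection, so $\mathcal B$ has a least member $B(D)$ containing any given $D$.

**Definition 4.** A set $T$ of decisions is **closed** if it contains every decision that is r-reachable from one of its members. Let $\mathcal M_T$ be the game in which all decisions outside $T$ are played uniformly at random. A profile is **$T$-perfect** if its restriction to $T$ is an NE of $\mathcal M_T$. For a family $\mathcal F$ of closed sets, it is **$\mathcal F$-perfect** if it is $T$-perfect for every $T\in\mathcal F$.

### 3.2 Equilibrium Refinements

Some decisions cannot matter to their owner. For instance, in the single-agent diagram $D\to D'\to U$, every choice at $D$ is optimal once $D'$ is played optimally. An exact criterion must recognise such decisions.

**Definition 5.** Fix an agent $i$ with decisions $D_1,\dots,D_m$. Let $\mathcal G_m$ be $\mathcal G$ without the other agents' utility nodes. For $k=m,\dots,1$, compute the sets $W_k,K_k,R_k$ of Section 2.2 for $D_k$ in $\mathcal G_k$.

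- If $W_k=\varnothing$, call $D_k$ **idle** and set $\mathcal G_{k-1}=\mathcal G_k$.
- Otherwise, obtain $\mathcal G_{k-1}$ by replacing $W_k$ with one new utility node whose parents are $P_k=\mathrm{Pa}_{D_k}\cap\bigcup_{Z\in R_k}\mathrm{Fa}_Z$.

Given a MAIM and a profile $\pi$, the same elimination can be carried out numerically. Write $p_Z$ for the CPD or rule of $Z$. For non-idle $D_k$, put
$$w_k=\sum\prod_{Z\in R_k\setminus W_k}p_Z,\qquad t_k=\sum\Big(\prod_{Z\in R_k\setminus W_k}p_Z\Big)\sum_{U\in W_k}U,$$
where the outer sums range over the values of $K_k\setminus W_k$. Both are functions of $P_k\cup\{D_k\}$. Choose a function $q_k$ of these variables with
$$w_kq_k=t_k.\tag{1}$$
The choice is free where $w_k=0$. Give the new utility node the function $\max_{d_k}q_k$, and define the **regret**
$$\delta_{D_k}=\max_{d_k}q_k-q_k\ge0.$$
Idle decisions have regret zero.

Such choices for all agents form a **regret system** for $\pi$. The profile makes a **mistake** at a context if it gives positive probability there to an action with positive regret.

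**Lemma 1.** *Fix a closed set $T$, a profile $\pi$ and any regret system for $\pi$. Change arbitrarily the CPDs and rules of variables outside $T\cup\bigcup_{D\in T}R_D$. As a function of its own rules in $T$, agent $i$'s expected utility is then*
$$\text{constant}-\sum_{D\in T\text{ owned by }i}\mathbb E[\delta_D].$$
*Hence $\pi$ restricted to $T$ is an NE of the changed game if and only if it makes no mistake at any context of $T$ that has positive probability.*

The regrets do not depend on the subgame, so subgames differ only in which contexts they reach. For $D\in T$, let $\mathrm{Up}_T(D)$ be the set of decisions that have a directed path to $D$ consisting entirely of decisions in $T$. We include $D$ itself.

**Proposition 1.** *For families $\mathcal F,\mathcal H$ of closed sets, the following are equivalent.*

1. *In every positive MAIM on $\mathcal G$, every $\mathcal F$-perfect profile is $\mathcal H$-perfect.*
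2. *For every $T\in\mathcal H$ and non-idle $D\in T$, some $F\in\mathcal F$ satisfies $D\in F$ and $\mathrm{Up}_F(D)\subseteq T$.*

Positive chance nodes can take every value, so only an unbroken chain of decisions can keep a context from being reached. For necessity, we show that every non-idle decision can be given a strictly bad action, and we hide that action behind such a chain.

A first consequence is a two-way correspondence that needs no further graphical condition.

**Corollary 1.** *Let $\mathcal M$ be positive and $\mathcal E$ any tree for it. The SPEs of $\mathcal M$ are the $\mathcal B$-perfect profiles. Moreover, $\pi$ is an SPE of $\mathcal M$ if and only if, for every non-idle $D$, it is an NE of the game obtained from $\mathcal E$ by turning the decisions outside $B(D)$ into uniform chance moves.*

### 3.3 Transformations and Equivalences

#### 3.3.1 MAIM to EFG

A decision is **live** if it has a utility descendant, belonging to any agent. Two distinct decisions **interact** if they have a common utility descendant.

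**Definition 6.** A **block** is a non-empty set $T$ of live decisions such that:

- $T$ is connected under interaction;
- whenever a decision $E\notin T$ interacts with some member of $T$, we have $\mathrm{Fa}_E\subseteq\mathrm{Pa}_D$ for every $D\in T$.

A block $T$ is **admissible** if no non-idle $D\in T$ has a parent in $B(D)\setminus T$.

Blocks are the sets of decisions that a tree can always isolate in subgames. Admissibility prevents these subgames from excluding an SPE of the MAIM.

**Proposition 2.** *Every positive MAIM has a tree $\mathcal E_{\mathrm{bl}}$ whose SPEs are exactly the profiles that are $T$-perfect for every admissible block $T$.*

Intersecting blocks are nested, which lets us build the tree recursively. Chance selects which part of the game is played, and payoffs are rescaled to compensate.

#### 3.3.2 Equivalences

**Theorem 1.** *Let $\mathcal G$ be a MAID with sufficient recall, and let $\prec$ be a topological order.*

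**(a)** *The equality $\mathrm{SPE}(\mathcal M)=\mathrm{SPE}(\mathcal E_\prec)$ holds for every positive MAIM $\mathcal M$ on $\mathcal G$ if and only if every non-idle $D$ satisfies*
$$\mathrm{Up}_{F_\prec(D)}(D)\subseteq B(D).$$

**(b)** *Every positive MAIM $\mathcal M$ on $\mathcal G$ has some tree $\mathcal E$ with $\mathrm{SPE}(\mathcal M)=\mathrm{SPE}(\mathcal E)$ if and only if every non-idle $D$ lies in an admissible block $T$ with*
$$\mathrm{Up}_T(D)\subseteq B(D).$$
*In that case $\mathcal E_{\mathrm{bl}}$ is such a tree.*

**(c)** *If $\mathcal G$ has perfect recall, then $\mathrm{SE}(\mathcal E_\prec)\subseteq\mathrm{SPE}(\mathcal M)$ for every positive MAIM $\mathcal M$ on $\mathcal G$. Equality holds for all of them if and only if no non-idle $D$ has a parent in $B(D)$.*

Part (a) and sufficiency in (b) follow from the two propositions. Necessity in (b) is harder, because the tree may be tailored to the parameters. We construct a single MAIM whose expected utilities force every subgame of every tree to come from blocks. Part (c) passes Lemma 1 to the limit along fully mixed profiles.

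In Example 1, $B(D^2)=\{D^2\}$ and the only block is $\{D^1,D^2\}$. The criterion in (b) fails, so no transformation preserves SPEs for all parametrisations of this diagram. The criterion in (c) holds, so its SPEs are exactly the sequential equilibria.

**Example 2 (Two markets).** *Four firms play two unrelated copies of the entry game. Costs are fixed and known, so there are no chance nodes.*

Here no non-empty cut omits a decision, so the criterion in (a) fails for every order. Each incumbent's decision forms an admissible block, and the criterion in (b) holds. Thus the new transformation succeeds on strictly more diagrams than the standard one.

**Remark (zero probabilities).** Positivity cannot simply be dropped, even for the inclusion $\mathrm{SPE}(\mathcal M)\subseteq\mathrm{SPE}(\mathcal E_\prec)$. Take one market with a known cost, and let the incumbent observe only a chance node that copies $D^1$ exactly. Each decision is r-reachable from the other, and "stay out, fight" is an SPE of the MAIM. Once zero-probability branches are pruned, as in [4], the tree has perfect information and rejects this profile.

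## 4 Checking the Criteria

The sets $R_D$ and $\mathrm{Up}_T(D)$, the cuts and the idle decisions are found by polynomially many graph searches. To find $B(D)$, start from $\{D\}$ and apply the two closure conditions of Definition 3 until nothing changes.

To find the least block containing a live decision $D$, start from $T=\{D\}$. Repeatedly add a decision that violates the second condition of Definition 6. Each added decision belongs to every block containing $D$, and the process ends at a block. By Lemma 2, every block arises in this way.

All three criteria can therefore be checked in time polynomial in the size of $\mathcal G$, without reading the parameters or building a tree.

## 5 Discussion and Conclusions

For positive models with sufficient recall, we have determined which diagrams allow subgame perfection to be reproduced by the standard tree, and which allow it to be reproduced by any tree. On the remaining diagrams, Corollary 1 still expresses it through at most one Nash condition per decision.

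The results compare sets of profiles, as in [4], and our counterexamples may use large domains. We have not characterised equality of outcome distributions, or equality when domain sizes are fixed. Insufficient recall and zero chance probabilities are also left open.

## A The Block Transformation

We repeatedly use the fact that a live decision interacts with each of its decision ancestors.

**Lemma 2.** *Blocks are closed. Two blocks are either nested, or disjoint with no interaction between them. Each block is the least block containing one of its members.*

*Proof.* Let $D$ belong to a block $T$, and let $E\in R_D$ be a decision. Then $E$ is an ancestor of $W_D$, so it interacts with $D$. By (R2), $\mathrm{Fa}_E\not\subseteq\mathrm{Pa}_D$. Hence $E\in T$.

Suppose that blocks $T,T'$ are not nested, but intersect or interact. By connectedness, some $E\in T\setminus T'$ interacts with $T'$, and some $E'\in T'\setminus T$ interacts with $T$. Then each of $E,E'$ is a parent of the other, which is impossible.

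The maximal blocks properly contained in $T$ are therefore disjoint and do not interact. They cannot cover the connected set $T$, and an uncovered member has least block $T$. ∎

We also need the following observation.

**(P)** *If the contexts of a closed set $T$ are exactly the information sets in a collection of disjoint subgames of a tree, then a profile is an NE in all these subgames if and only if it is $T$-perfect.*

Indeed, under uniform play outside $T$, each of their roots has a fixed positive probability. Each agent's utility is thus a constant plus a positive combination of its utilities in the subgames, and these depend on disjoint sets of contexts.

### Proof of Proposition 2

*Playing out variables.* Call a set $Y$ of variables *self-contained* if every decision that is in $Y$, or is an ancestor of $Y$, has its family in $Y$. Summing out the other variables gives
$$\Pr\nolimits^\pi(y)=\lambda_Y(y)\prod_{D\in Y}\pi_D(y_D\mid y_{\mathrm{Pa}_D}),$$
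where the product is over decisions and $\lambda_Y>0$ does not depend on $\pi$.

Let $Y\subseteq Y'$ be self-contained. Adding the variables of $Y'\setminus Y$ in topological order keeps the set self-contained. Each added chance variable therefore has a positive conditional distribution independent of $\pi$. Each added decision comes after its parents and before its descendants, so it follows its rule. Splitting on these variables gives a piece of game tree that generates $Y'$ from $Y$. We say that it *plays out* $Y'\setminus Y$.

*Structure of the blocks.* For an admissible block $T$, let $O(T)$ be the set of decisions outside $T$ that interact with it, and put $Y(T)=\bigcup_{E\in O(T)}\mathrm{Fa}_E$. Every member of $T$ observes $Y(T)$. A decision in $Y(T)$, or ancestral to it, is an ancestor of every member of $T$ and so lies in $O(T)$. Thus $Y(T)$ is self-contained.

Let $T_1,\dots,T_r$ be the maximal admissible blocks properly inside $T$, and put $T^\circ=T\setminus\bigcup_jT_j$. Lemma 2 gives
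$$O(T)\subseteq O(T_j)\subseteq O(T)\cup T^\circ.$$
The connected components of the live decisions under interaction are admissible blocks, with $Y(T)=\varnothing$.

Assign each utility node that has a decision ancestor to the smallest admissible block containing such an ancestor. This is well defined, because those ancestors interact pairwise and the blocks meeting them are therefore nested.

The decision ancestors of a utility node assigned to $T$ lie in $T^\circ\cup O(T)$. So do those of any $D\in T^\circ$: if $D$ had an ancestor in $T_j$, it would lie in $O(T_j)$ and be a parent of that ancestor. Let $Y^\circ(T)$ consist of $Y(T)$, $T^\circ$, and all ancestors of $T^\circ$ and of the utility nodes assigned to $T$. This set is self-contained.

*The tree.* For an assignment $y$ to $Y(T)$, let $\mathcal E(T,y)$ begin with a uniform chance move, called a *selector*, with $r+2$ branches.

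- Two identical branches play out $Y^\circ(T)\setminus Y(T)$ and pay the utility nodes assigned to $T$.
- Branch $j$ plays out $Y(T_j)\setminus Y(T)$ and, on reaching the assignment $y'$, continues with $\mathcal E(T_j,y')$.

The root of $\mathcal E_{\mathrm{bl}}$ is another selector. It has a branch $\mathcal E(T,\varnothing)$ for each component $T$. For each context of a decision that is not live, it has a branch with that single move and zero payoffs. One last branch pays the expected values of the utility nodes without decision ancestors.

Nodes with the same context form an information set. Divide each utility node's payment by the probability that the selectors lead to its being paid. This probability does not depend on the profile or on the values played out, so $\mathcal E_{\mathrm{bl}}$ is a tree for $\mathcal M$.

*Its subgames.* Each $\mathcal E(T,y)$ occurs exactly once. A context of a decision in $T^\circ$ determines $y$. It occurs only in $\mathcal E(T,y)$, and it occurs in both identical branches. Hence the trees $\mathcal E(T,y)$ are subgames, and as $y$ varies they partition the contexts of $T$.

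A subgame starting strictly inside a branch of $\mathcal E(T,y)$ cannot contain a move of $T^\circ$, since it would split an information set. Thus every other subgame consists of chance moves leading to leaves, payoff-irrelevant moves, or subgames already listed. It imposes no further condition, and (P) finishes the proof. ∎

## B Proofs

### B.1 Regrets

*Proof of Lemma 1.* Fix agent $i$. Elimination has two properties.

**(E1)** *A variable with a utility descendant in $\mathcal G_{k-1}$ has one in $\mathcal G_k$.* This holds because ancestors of the new node are ancestors of $D_k$.

**(E2)** *A variable that is r-reachable from a decision $D$ of $i$ in $\mathcal G_{k-1}$ is also r-reachable from $D$ in $\mathcal G_k$.* If the new node is not a descendant of $D$, then $W_D$ and the graph defining $K_D$ can only shrink. Otherwise $D_k$ is a descendant of $D$, so $D_k\in K_D$ in $\mathcal G_k$ by (R1). Replacing the new node by $D_k$ sends families into families. It turns any path that witnesses membership of $K_D$ in $\mathcal G_{k-1}$ into a path in the graph for $\mathcal G_k$ that avoids $\mathrm{Fa}_D$ and ends in $K_D$.

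It follows that $R_k$ contains no decision of $i$. Earlier decisions are excluded by (E2) and sufficient recall, and $D_k$ by (R2). Later decisions have no utility descendant after their own elimination, and by (E1) never regain one. So $i$'s regrets do not involve its own rules.

Consider the joint distribution of the ancestors of $W_k$. Its factors outside $R_k$ do not involve $K_k$. Summing over $K_k\setminus W_k$ and using (1) gives
$$\mathbb E\Big[\sum_{U\in W_k}U\Big]=\mathbb E[q_k]$$
for all rules of $i$. If $\Phi_k$ is the total utility in $\mathcal G_k$, then $\mathbb E[\Phi_{k-1}]-\mathbb E[\Phi_k]=\mathbb E[\delta_{D_k}]$. Therefore
$$\mathbb E[\Phi_m]=\mathbb E[\Phi_0]-\sum_k\mathbb E[\delta_{D_k}].\tag{2}$$
The term $\mathbb E[\Phi_0]$ is independent of $i$'s rules, since no decision of $i$ has a utility descendant in $\mathcal G_0$.

Apply (2) to the changed game. By (E1) and (R1), a non-idle decision of $i$ that descends from a decision of $i$ in $T$ is itself in $T$. So the terms for decisions outside $T$ are independent of $i$'s rules in $T$.

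For $D_k\in T$ we may retain the original $q_k$, by downward induction on $k$. The variables in $R_k$ have unchanged CPDs and rules by (E2). Each new utility node in $W_k$ was created by a non-idle descendant of $D_k$, which lies in $T$, so its function is also unchanged.

This proves the formula. The last assertion follows because regrets are non-negative and every context has an action of regret zero. ∎

### B.2 Non-Idle Decisions

**Lemma 3.** *Let $D=D_k$ be a non-idle decision of agent $i$. There are a positive MAIM $\mathcal M^D$ on $\mathcal G$ and fully mixed rules for the other agents such that the other agents' utilities vanish, $D$ has domain $\{\pm1\}$, and*
$$\mathbb E\Big[\sum_{U\in W_k}U\;\Big|\;y,D=1\Big]>\mathbb E\Big[\sum_{U\in W_k}U\;\Big|\;y,D=-1\Big]\tag{3}$$
*for every assignment $y$ to the variables other than $D$ and its descendants. In particular, $-1$ has positive regret at every context of $D$.*

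*Proof.* The expectations in (3) use only the CPDs and rules of variables in $R_k$, by (R1). The last assertion follows from (3), because the two values of $q_k$ at a context average its two sides with the same weights on $y$.

An *$l$-model* specifies domains, positive CPDs for all variables except $i$'s decisions, and functions for the utility nodes of $\mathcal G_l$. For $l\ge k$, call it *good* if (3) holds after eliminating $D_l,\dots,D_{k+1}$. Every $w_j$ is positive in such a model, so elimination is continuous. Goodness is therefore an open condition for fixed domains. It is also preserved by *padding*: adding coordinates on which nothing depends, and which are independent and uniform at variables other than $i$'s decisions.

For a good $k$-model, give every variable the domain $\{\pm1\}$ and choose a directed path from $D$ to some $U\in W_k$. Each interior node copies its predecessor with probability $2/3$, and $U$ pays the arriving sign. All other CPDs are uniform and all other utilities are zero.

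We now turn a good $(l-1)$-model into a good $l$-model. Reaching $l=m$ proves the lemma. There is nothing to do if $D_l$ is idle. Otherwise, let $f$ be the function of $P_l$ carried by the new utility node of $\mathcal G_{l-1}$. We keep the existing coordinates and their CPDs, and add further coordinates depending on $\varepsilon\in(0,1)$.

*Reports.* Let $D_l$ also choose a report $\hat p$ of the old coordinates of $P_l$, and a sign $g_P$ for each $P\in P_l$. Relay $(\hat p,g)$ to each $U\in W_l$ along a directed path. Each interior node has a fresh coordinate that copies its predecessor with probability $\varepsilon$ and is otherwise uniform.

This channel has an invertible transition matrix. So any function of $(\hat p,g)$ and the non-relay coordinates of $\mathrm{Pa}_U$ is the conditional mean of some utility function for $U$. We may thus define $U$ as if it could read $(\hat p,g)$.

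*Secrets.* Fix $P\in P_l$ and choose $Z\in R_l$ with $P\in\mathrm{Fa}_Z$. By the walk description of d-connection [1, 16], there is a walk from a new parent $\hat Z$ of $Z$ to some $U\in W_l$ whose colliders are in $\mathrm{Fa}_{D_l}$ and whose other interior nodes are not. Nodes may repeat. Take a shortest such walk.

Its interior non-colliders lie in $K_l$, because consecutive ones share a family and the last is a parent of $U$. Each collider has a parent in $K_l$. So all interior nodes lie in $R_l$, and none is a decision of $i$.

For each old value $a$ of $P$, put a fresh sign at each interior position of the walk. Its conditional mean is $\varepsilon$ times the product of the values at the adjacent positions that point to it. If there are no such positions, it is uniform. The position $\hat Z$ has value $x_0=\mathbf 1[P=a]$, which is available at $Z$ because $P\in\mathrm{Fa}_Z$.

Let $x_1,\dots,x_s$ be the signs at the interior non-colliders, in order. Let $o_j$ be the sign at the collider between $x_{j-1}$ and $x_j$, or $1$ if there is none. Given the old coordinates, these signs have joint probability proportional to
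$$\prod_{j=1}^s(1+\varepsilon\, o_jx_{j-1}x_j),$$
independently for different pairs $(P,a)$. The decision $D_l$ observes the $o_j$ and none of $x_1,\dots,x_s$. Write $o^{P,a}=\prod_jo_j$. When $i$ plays uniformly,
$$\mathbb E[x_s^{P,a}\mid\mathrm{Fa}_{D_l}]=\varepsilon^s\,o^{P,a}\,\mathbf 1[P=a].$$
The node $U$ can read $x_s^{P,a}$, including in the case $Z=U$, where $s=0$.

*Payoffs.* Put $\Lambda=\max f-\min f$. For each $P$, the utility node ending its walk receives the term $\Lambda\varepsilon^{-s}g_Px_s^{P,\hat p_P}$. One node of $W_l$ also receives $f(\hat p)-\Lambda|P_l|$. Then
$$q_l=f(\hat p)+\Lambda\sum_{P\in P_l}\big(g_P\,o^{P,\hat p_P}\,\mathbf 1[P=\hat p_P]-1\big).$$
Let $p$ be the true old value of $P_l$. A truthful report with the best signs gives $f(p)$. A false report gives at most $f(\hat p)-\Lambda\le f(p)$. Thus eliminating $D_l$ produces exactly $f$.

As $\varepsilon\to0$, the resulting $(l-1)$-model converges to a padding of the original one. It is therefore good for small $\varepsilon$. ∎

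### B.3 A Test Model

In a *product* of models on $\mathcal G$, domains and CPDs multiply and utilities add. Suppose that an agent's opponents play the factors independently. Then the sums of the factors' functions $q_k$ satisfy (1), and their maxima add. By downward induction, the sums of the factors' regrets are valid regrets for that agent.

Let $\mathcal M^*$ be the product of the following factors. Within a factor, unspecified variables have one value and unspecified utilities are zero.

- A *flag* factor gives every variable one bit, uniform at chance nodes.
- Each non-idle $D$ contributes $\mathcal M^D$.
- Each live $D$ contributes a *single* factor. Here $D$ chooses a sign $x$, which is relayed along a fixed directed path to a utility node. That node pays the arriving sign.
- Each interacting pair $D,E$ contributes a *pair* factor. They choose signs $x,z$, which are relayed in separate coordinates to a common utility descendant. That node pays the product of the arriving signs.

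In the last two kinds of factor, chance nodes on a relay copy with probability $2/3$, and decisions on a relay choose their coordinate. The model $\mathcal M^*$ is positive.

**Lemma 4.** *Fix a non-idle $D$, any rules for choosing flags from the parents' flags, and any condition on the flags of $\mathrm{Pa}_D$. Some profile of $\mathcal M^*$ uses these flag rules and, in some regret system, makes mistakes exactly at the contexts of $D$ that satisfy the condition.*

*Proof.* Each factor has at most one agent with non-zero utility. In each non-flag factor, give the other agents fully mixed rules, using those of Lemma 3 where applicable, and let that agent choose actions of regret zero. Make one exception: $D$ chooses $-1$ in $\mathcal M^D$ whenever the condition holds.

The owner of $D$ faces opponents who play the factors independently. Its regrets add, so Lemma 3 gives the claim for it. For any other agent, regard the flag factor and $\mathcal M^D$ as one factor, in which its utility and regrets are zero. Its regrets again add, and it makes no mistakes. ∎

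### B.4 Comparing Families of Subgames

*Proof of Proposition 1.* By positivity, an outcome has positive probability in $\mathcal M_T$ exactly when $\pi$ permits its action at every decision in $T$.

Assume condition 2, and suppose that $\pi$ is not $T$-perfect for some $T\in\mathcal H$. By Lemma 1, some outcome of positive probability in $\mathcal M_T$ passes through a context of a non-idle $D\in T$ at which $\pi$ makes a mistake. Choose $F$ as in condition 2.

In topological order, replace the values of the decisions in $F\setminus\mathrm{Up}_F(D)$ by actions that $\pi$ permits. Leave all other variables unchanged. No member of $\mathrm{Up}_F(D)$ has a parent among the replaced decisions. Their contexts are thus unchanged, and their actions remain permitted because $\mathrm{Up}_F(D)\subseteq T$. The same mistake is reached in $\mathcal M_F$, so $\pi$ is not $F$-perfect.

Conversely, let $T$ be any closed set and $D\in T$ any non-idle decision. Apply Lemma 4 with the following choices.

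- Decisions outside $T$ choose flag $0$.
- A decision in $T$ chooses flag $1$ exactly when all its decision parents have flag $1$.
- The condition is that all decision parents of $D$ have flag $1$.

Call this profile $\pi^{T,D}$. In $\mathcal M^*_T$ all flags equal $1$ with positive probability, so it is not $T$-perfect. However:

**(Q)** *For a closed set $F$, the profile $\pi^{T,D}$ is $F$-perfect unless $D\in F$ and $\mathrm{Up}_F(D)\subseteq T$.*

This is immediate from Lemma 1 if $D\notin F$. If $D\in F$ and $\mathrm{Up}_F(D)\not\subseteq T$, a path of decisions in $F$ carries flag $0$ from outside $T$ to a parent of $D$. So no mistake is reached in $\mathcal M^*_F$.

If condition 2 fails at $(T,D)$, then (Q) shows that $\pi^{T,D}$ refutes condition 1. ∎

*Proof of Corollary 1.* Consider a base with decision set $T$, which is closed. An outcome has positive probability in some subgame with this base exactly when it has positive probability in $\mathcal M_T$. By Lemma 1, being an NE in all these subgames is equivalent to being $T$-perfect. This proves the first assertion.

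By Proposition 1, the sets $B(D)$ for non-idle $D$ impose the same condition as $\mathcal B$. The second assertion follows because $\mathcal E$ and $\mathcal M$ have the same expected utilities. ∎

### B.5 Subgames of Arbitrary Trees

**Lemma 5.** *Take any tree for $\mathcal M^*$ and a subgame with root $h$ and set of contexts $S$. Let $c\in S$ be a context of a live decision $D$.*

1. *If the path to $h$ takes action $e$ at a context $\mathrm{pa}_E$ of $E$, then $\mathrm{Fa}_E\subseteq\mathrm{Pa}_D$, and $(\mathrm{pa}_E,e)$ agrees with $c$.*
2. *Let $E$ interact with $D$, and let $c'$ be a context of $E$ such that some outcome extends both $c$ and $c'$. Then $c'$ belongs to $S$ or occurs on the path to $h$.*

*Proof.* Every agent's expected utility has the form
$$r(\sigma)\,g(\sigma_S)+b(\sigma_{-S}),\tag{4}$$
where $r(\sigma)$ is the probability of reaching $h$. It is a positive constant times the probabilities of the moves on the path. None of their contexts is in $S$.

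For a single or pair factor, define its *reference profile* on $\mathcal M^*$ as follows. Decisions on its relays copy with probability $2/3$. Every other coordinate of every decision is independent and uniform.

(1) Suppose that the conclusion fails. Start from the reference profile of the single factor for $D$, and modify it.

- If $E\notin\mathrm{Pa}_D$, let $E$ always choose the flag opposite to that of $e$.
- If $E\in\mathrm{Pa}_D$, remove the action $e$ at $\mathrm{pa}_E$ and renormalise.

In both cases $r=0$. Also $c$ has positive probability. This is clear in the first case. In the second, the failure of the conclusion means that some outcome extends $c$ but not $(\mathrm{pa}_E,e)$.

Neither modification affects the relay. If it has $\ell$ interior nodes, switching $x$ at $c$ from $-1$ to $1$ changes the expected utility of the agent it pays by $2\cdot3^{-\ell}\Pr(c)>0$. This contradicts (4) with $r=0$.

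(2) Suppose that the conclusion fails. Then (4) is the sum of a function that does not involve play at $c'$ and a function that does not involve play at $c$.

Take the reference profile of the pair factor. Conditioning play at $c$ on $x=\pm1$, and play at $c'$ on $z=\pm1$, multiplies the outcome distribution by $(1\pm\mathbf 1_cx)(1\pm\mathbf 1_{c'}z)$. The alternating sum of the four expected utilities vanishes. Hence
$$\mathbb E[\mathbf 1_c\mathbf 1_{c'}\,xz\,\Phi]=0,\tag{5}$$
where $\Phi$ is the total utility of the agent paid in this factor.

The $x$-relay, the $z$-relay and the remaining coordinates are independent. Write $\mathbf 1_c\mathbf 1_{c'}=I_xI_zI_0$ accordingly. The indicator $I_x$ is non-constant only if $E$ descends from $D$, and $I_z$ only if $D$ descends from $E$. So at least one of $\mathbb E[I_xx]$ and $\mathbb E[I_zz]$ is zero, and the other factors contribute nothing to (5). Its left side therefore equals
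$$\mathbb E[I_x\,x\,x_{\mathrm{end}}]\;\mathbb E[I_z\,z\,z_{\mathrm{end}}]\;\mathbb E[I_0].$$

Number the signs of the first relay $x=x_0,\dots,x_\ell=x_{\mathrm{end}}$. If $I_x$ is constant, the first expectation is $3^{-\ell}$. Otherwise let $j$ and $j'$ be the first and last positions that it fixes. The Markov property gives $\pm3^{-j}3^{-(\ell-j')}\mathbb E[I_x]\neq0$. The second expectation is non-zero for the same reason, and $\mathbb E[I_0]>0$. This contradicts (5). ∎

### B.6 Proof of Theorem 1

**Part (a).** The complement of a cut is closed under descendants, and by (R2) it is a subgame base. Let $\mathcal F_\prec\subseteq\mathcal B$ be the family of decision sets of these complements. By (P), the SPEs of $\mathcal E_\prec$ are the $\mathcal F_\prec$-perfect profiles. Corollary 1 gives the inclusion $\mathrm{SPE}(\mathcal M)\subseteq\mathrm{SPE}(\mathcal E_\prec)$ of [4].

For the converse, apply Proposition 1 with $\mathcal F=\mathcal F_\prec$ and $\mathcal H=\mathcal B$. The set $\mathrm{Up}_F(D)$ grows with $F$. So condition 2 need only be tested on the least members containing $D$, which are $F_\prec(D)$ and $B(D)$.

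**Part (b), sufficiency.** Let $T$ be an admissible block and let $D\in T$ be non-idle. We claim that $\mathrm{Up}_{B(D)}(D)\subseteq T$. Otherwise, take a path of decisions in $B(D)$ from outside $T$ to $D$. Its last decision outside $T$ interacts with $T$, and so is a parent of $D$. This contradicts admissibility.

Propositions 1 and 2 and Corollary 1 now give $\mathrm{SPE}(\mathcal M)\subseteq\mathrm{SPE}(\mathcal E_{\mathrm{bl}})$. The stated criterion is condition 2 of Proposition 1 for the reverse inclusion.

**Part (b), necessity.** Suppose that the criterion fails at $D$, but that some tree $\mathcal E$ for $\mathcal M^*$ has the same SPEs as $\mathcal M^*$. The profile $\pi=\pi^{B(D),D}$ is not an SPE of $\mathcal M^*$. So it fails to be an NE in some subgame of $\mathcal E$, with root $h$ and contexts $S$.

*Step 1: the subgame comes from blocks.* Let $L$ be the set of live decisions with a context in $S$. It is non-empty, since otherwise (4) makes the payoffs in the subgame constant.

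By Lemma 5(1), the family of any decision with a move on the path to $h$ is observed by all of $L$. In particular, no such decision is in $L$, and the path never takes two different actions at one context. By Lemma 5(2), every decision outside $L$ that interacts with $L$ has a move on the path. Hence the connected components of $L$ are blocks, and $L$ is closed.

For a profile $\rho$, let $\rho^h$ be $\rho$ modified to take the moves on the path with certainty. By (4), $\rho$ is an NE in the subgame exactly when no agent can gain against $\rho^h$ by changing its play on $S$.

*Step 2: one of these blocks is not admissible.* By Lemma 1 applied to $L$, the profile $\pi^h$ reaches a context of $L$ at which $\pi$ makes a mistake. So $D\in L$. Let $T$ be its component.

Since $\pi^h$ and $\pi$ agree on $T$, this context is also reached in $\mathcal M^*_T$. Thus $\pi$ is not $T$-perfect, and (Q) gives $\mathrm{Up}_T(D)\subseteq B(D)$. By the choice of $D$, the block $T$ is not admissible.

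So some non-idle $D'\in T$ has a parent $E\in B(D')\setminus T$. As $E$ interacts with the component $T$, it lies outside $L$ and has a move $e$ on the path. By Lemma 5(1), every context of $D'$ in $S$ has $E=e$.

*Step 3: the subgame rejects an SPE of $\mathcal M^*$.* Use Lemma 4 to choose a profile $\rho$ in which $E$ always takes the flag opposite to that of $e$, and the mistakes occur exactly at the contexts of $D'$ where $E$ has the flag of $e$. Every base containing $D'$ contains $E$. So $\rho$ is an SPE of $\mathcal M^*$ by Lemma 1.

We show that $\rho^h$ reaches a context of $D'$ in $S$. No decision of $T$ has a move on the path, so Lemma 5(2) and connectedness give:

**(C)** *If an outcome passes through a context of $T$ in $S$, then all its contexts of $T$ are in $S$.*

Choose $D_0\in T$ with no ancestor in $T$. By (C), it has a context $c_0\in S$. Each decision ancestor of $D_0$ interacts with $T$ and lies outside it, so has a move on the path. By Lemma 5(1), that move is the restriction of $c_0$ to the ancestor's family. Positivity now shows that $\rho^h$ reaches $c_0$. By (C), it reaches some context $c'\in S$ of $D'$.

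The profile $\rho$ makes a mistake at $c'$. Replace its action there by one of regret zero. This leaves the probabilities of the contexts of $D'$ unchanged, and no other decision in $T$ makes a mistake at any context. By Lemma 1, the change is strictly profitable against $\rho^h$. So $\rho$ is not an SPE of $\mathcal E$, a contradiction.

**Part (c).** Let fully mixed profiles $\pi^n$ converge to $\pi$. Their functions $q_k^n$ are conditional expectations, and so are uniformly bounded. Pass to a subsequence along which these functions and the beliefs converge. Equation (1) passes to the limit, giving a regret system for $\pi$. Call it a *limit system*.

Fix a context $c$ of agent $i$'s decision $D_k$. In $\pi^n$, vary $i$'s play only at $c$ and at its later contexts that extend $c$. By perfect recall, these are all its contexts that can follow $c$, and outcomes not extending $c$ keep their probabilities. The regrets of its earlier decisions are determined by $c$. Dividing (2) by the probability of $c$ shows that $i$'s conditional expected utility is
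$$\text{constant}-\sum_{l\ge k}\mathbb E[\delta^n_{D_l}\mid c].$$
This identity passes to the limit. Consequently, *$\pi$ is an SE if and only if, in some limit system, it makes no mistake at any context.* Lemma 1 then gives $\mathrm{SE}(\mathcal E_\prec)\subseteq\mathrm{SPE}(\mathcal M)$.

Suppose that no non-idle $D$ has a parent in $B(D)$. The parents of such a $D$ all have positive CPDs in $\mathcal M_{B(D)}$, so all its contexts are reached there. By Lemma 1, an SPE makes no mistake in any regret system. It is therefore an SE.

Conversely, suppose that some non-idle $D=D_k$ has a parent $E\in B(D)$. Choose the last such decision of its owner. In $\mathcal M^*$, take the profile $\pi$ constructed in Lemma 4 in which $E$ always chooses flag $0$ and the condition is that $E$ has flag $1$. Every base containing $D$ contains $E$, so $\pi$ is an SPE.

For each later non-idle decision $D_l$ of the same agent, every context is reached in $\mathcal M^*_{B(D_l)}$. If $D_l$ plays uniformly there, every assignment to $\mathrm{Fa}_{D_l}$ has positive probability. By (E2), that probability has $w_l$ as a factor. Hence $w_l>0$ everywhere and, by downward induction, $q_l$ is uniquely determined.

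So along any fully mixed sequence converging to $\pi$, the utility functions of $\mathcal G_k$ converge to the sums of those in the factors. Take an action of $D$, and change its coordinate in $\mathcal M^D$ from $-1$ to $1$. By (3), for each assignment $y$ to the non-descendants of $D$, the gain in the expected sum of $W_k$ has a positive limit. The gain in $q_k^n$ at any context is an average of these finitely many gains.

Thus $\pi$ makes a mistake in every limit system, at each context of $D$ where $E$ has flag $1$. It is not an SE. ∎
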